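\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{noitemsep,topsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pb}{\mathsf{b}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\cnt}{cnt}

\begin{document}

\title{Two-Stage Robust Multi-Representative Selection with a Continuous
Budget: The Optimal Exponent under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

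\begin{abstract}
In multi-representative selection, $n$ items are divided into buckets, and a
prescribed number of items, at most $p$, is taken from each bucket. Goerigk,
Henke, and Wulf solved the two-stage robust version with continuous budgeted
uncertainty in time $\bigO(n\log n)$ for $p=1$, and conjectured that it is
polynomially solvable for every fixed $p$. We determine how far their algorithm
can be extended. For every fixed $p\ge2$, the problem can be solved with
$\bigO(n^p\log n)$ arithmetic operations, which proves the conjecture. It cannot
be solved in time $\bigO(n^{p-\varepsilon})$ for any $\varepsilon>0$ unless the
Strong Exponential Time Hypothesis (SETH) fails. Without any hypothesis, we
construct instances for which every linear extended formulation of the convex
hull of the standard mixed-integer model has $n^{p-o(1)}$ inequalities. Both
lower bounds hold for budget $\Gamma=1$ and polynomially bounded integer costs.
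For a single bucket and fixed $p\ge3$, we give a randomized algorithm with the
smaller exponent $\lceil p/2\rceil$, and we show that this case is at least as
hard as $p$-SUM.
\end{abstract}

\section{Introduction}

A basic task in combinatorial optimization is to pick a prescribed number of
cheap items from each of several groups. In the \emph{multi-representative
selection problem}, the items $[n]=\{1,\dots,n\}$ are partitioned into buckets
$T_1,\dots,T_m$, and exactly $p_j\in[\lvert T_j\rvert]$ items have to be chosen
from $T_j$. We write $p:=\max_j p_j$. The case $p=1$ is called
\emph{representative selection}, and the case $m=1$ is called \emph{selection}.

In the two-stage robust version, some items are bought at known costs
$C\in\R^n_{\ge0}$. An adversary then picks a cost vector, at which the missing
items are bought. We let the adversary choose from the \emph{continuous budgeted
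uncertainty set}, which goes back to \cite{BS03}:
\[
U=\Big\{(\lc_i+d_i\delta_i)_{i\in[n]} : \delta\in[0,1]^n,\
\sum_{i=1}^n\delta_i\le\Gamma\Big\}.
\]
Here $\lc,d\in\R^n_{\ge0}$ and $\Gamma\ge0$, and we put $\uc:=\lc+d$. A
\emph{first-stage solution} is a set $X\subseteq[n]$ with
$\lvert X\cap T_j\rvert\le p_j$ for all $j$. We identify it with its incidence
vector $x$. The goal is to minimize
\begin{equation}\tag{TwoStage}
\val(X):=\sum_{i\in X}C_i+\max_{c\in U}\ \min_{Y}\ \sum_{i\in Y}c_i,
\end{equation}
where $Y\subseteq[n]\setminus X$ has to satisfy
$\lvert(X\cup Y)\cap T_j\rvert=p_j$ for all $j$. As in \cite{GHW26}, we denote
this problem by (2MRS-C), and its special cases $p=1$ and $m=1$ by (2RS-C) and
(2S-C).

The closest earlier work is that of Goerigk, Henke, and Wulf \cite{GHW26}. They
solve (2RS-C) in time $\bigO(n\log n)$ and prove that (2S-C) is NP-hard, using
instances in which $p$ and $\Gamma$ are unbounded. They conjecture that (2MRS-C)
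is polynomially solvable for bounded $p$, and they point out that their
reduction does not cover $\Gamma=1$. If the budget limits absolute instead of
relative deviations, all three selection problems are polynomially solvable
\cite{CGKZ18,GKZ22,GHW26}, and so is recoverable representative selection
\cite{JKZ26}. With a discrete budget, all three are NP-hard \cite{GLW22,GHW26}.
Finer lower bounds are known for other robust problems. Examples are a bound
under the Exponential Time Hypothesis (ETH) for single-stage selection with many
local budgets \cite{GL21}, and a reduction from $k$-SUM to robust scheduling
\cite{GS26}. We know of no superlinear lower bound for (2MRS-C) with fixed
$p\ge2$.

In this paper, we prove the conjecture and show what the extension to larger $p$
has to cost. Table~\ref{tab:overview} lists the results. The algorithm for
(2MRS-C) enumerates the first-stage solutions of each bucket and has exponent
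$p$. Our main result is that this exponent is optimal for every fixed $p\ge2$,
assuming SETH \cite{IP01}. Recall that SETH says that for every $\varepsilon>0$
there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time
$\bigO(2^{(1-\varepsilon)N})$. In particular, under SETH, the near-linear running
time of \cite{GHW26} is lost as soon as two items per bucket are allowed. The
same construction yields an unconditional bound of $n^{p-o(1)}$ on the size of
linear descriptions of the convex hull. Finally, for fixed $p\ge3$, a single
bucket can be handled by a randomized algorithm with exponent $\lceil p/2\rceil$.
Its exponent still has to grow linearly in $p$ under ETH.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Problem & Upper bound & Lower bound (for $\Gamma=1$)\\
\midrule
(2RS-C) & $\bigO(n\log n)$ \cite{GHW26} & \\[2pt]
(2MRS-C), $p\ge2$ & $\bigO(n^p\log n)$ (Thm.~\ref{thm:alg})
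 & no $\bigO(n^{p-\varepsilon})$ under SETH (Thm.~\ref{thm:seth})\\
 & & formulation size $n^{p-o(1)}$ (Thm.~\ref{thm:xc})\\[2pt]
(2S-C), $p\ge3$ & $n^{\lceil p/2\rceil}\log^{\bigO(1)}n$, expected
 (Thm.~\ref{thm:single}) & $p$-SUM-hard (Thm.~\ref{thm:sum})\\
\bottomrule
\end{tabular}
\caption{Results for fixed $p$. Upper bounds count arithmetic operations and
allow any $\Gamma$.}
\label{tab:overview}
\end{table}

The difficulty in the lower bound is that the buckets interact only through one
budget constraint, while a bucket that leaves an item to the second stage has
only $\bigO(n^{p-1})$ first-stage solutions. We use the budget to force all
buckets to agree on a number with about $p\log_2 n$ bits. The missing factor $n$
is supplied by the cost level to which the adversary raises a bucket.

We build on several known ideas. Letting the first-stage cost of an item grow
with a given number while $1/d_i$ falls with it is taken from the reduction in
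\cite{GHW26}. Splitting the variables of a formula into $p$ blocks follows
\cite{Wil05,PW10}. The matrix behind Theorem~\ref{thm:xc} is a variant of one by
Kwan, Sauermann, and Zhao \cite{KSZ22}.

Section~\ref{sec:reform} gives two reformulations of the problem.
Section~\ref{sec:alg} contains the algorithm for (2MRS-C), and
Sections~\ref{sec:lower} and~\ref{sec:xc} contain the two lower bounds.
Section~\ref{sec:single} treats (2S-C), and Section~\ref{sec:concl} collects open
questions. Constants hidden in $\bigO(\cdot)$ may depend on $p$, and
$z^+:=\max\{z,0\}$.

\section{Reformulations by a Dual Variable and by Cost Levels}
\label{sec:reform}

Our algorithms use the following model, derived by dualization in
\cite[Section~2]{GHW26}:
\begin{align*}\tag{MIP}\label{mip}
\min~&\sum_{i=1}^n(C_ix_i+\lc_iy_i+\rho_i)+\Gamma\pi\\
\text{s.t.}~&\sum_{i\in T_j}(x_i+y_i)=p_j&&\forall j\in[m]\\
&x_i+y_i\le1,\quad \pi+\rho_i\ge d_iy_i&&\forall i\in[n]\\
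&x\in\{0,1\}^n,\ y\in[0,1]^n,\ \pi\ge0,\ \rho\in\R^n_{\ge0}.
\end{align*}
For fixed $x$, its optimal value is $\val(x)$, and optimal solutions satisfy
$\rho_i=(d_iy_i-\pi)^+$.

For the lower bounds, we take the adversary's view. We specify an instance by its
buckets, the numbers $p_j$, the costs $\lc_i$, and the following data:
\begin{itemize}
\item two numbers $G,M>0$ and a \emph{weight} $w_i\in[1,\infty]$ for each item;
\item one distinguished item in each bucket, its \emph{anchor};
\item a set $I$ of non-anchor items, each with a possibly negative \emph{price}
$a_i$.
\end{itemize}
With $Q:=\sum_j(p_j-1)$ and $Z:=(Q+1)M$, the instance is given by
\[
\Gamma:=1,\qquad d_i:=G/w_i,\qquad C_i:=M+a_i\ \ (i\in I),\qquad
C_i:=Z\ \ (i\notin I).
\]
We use the conventions $G/\infty=0$ and $\infty\cdot0=0$, and we write
$a(X):=\sum_{i\in X}a_i$. A first-stage solution $X$ is \emph{regular} if
$X\subseteq I$ and $\lvert X\cap T_j\rvert=p_j-1$ for all $j$. Given $X$, let
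\[
B_j(\alpha):=\sum_{i\in T_j\setminus X}w_i(\alpha-\lc_i)^+ .
\]

\begin{lemma}\label{lem:levels}
Let $W$ be the total weight of the non-anchor items. Assume that $ZW\le G$ and
$\sum_{i\in I}\lvert a_i\rvert\le M/2$.
\begin{enumerate}[label=(\alph*)]
\item If $X$ is regular, then
$\val(X)=QM+a(X)+\max\{\sum_j\alpha_j:\alpha\ge0,\ \sum_jB_j(\alpha_j)\le G\}$.
\item Every other first-stage solution has $\val(X)\ge QM+M/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $X$ is regular, the second stage buys a cheapest remaining item of each bucket.
In $T_j$, this item costs at least $\alpha_j$ if and only if
$\delta_i\ge w_i(\alpha_j-\lc_i)^+/G$ for all $i\in T_j\setminus X$. The bounds
$\delta_i\le1$ are implied by $\Gamma=1$. This proves (a).

For (b), note that all costs are nonnegative. If $X\not\subseteq I$, then
$\val(X)\ge Z$. Next, suppose that some bucket misses two or more items. Then the
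second stage buys a non-anchor item. The adversary can set $\delta_i=Zw_i/G$ for
all non-anchor items at once, so again $\val(X)\ge Z$. In the remaining case, $X$
consists of at least $Q+1$ items of $I$, which cost at least $(Q+1)M-M/2$.
\end{proof}

We call $\alpha_j$ the \emph{level} of bucket $T_j$. To obtain integer data, we
will scale all costs and then round each $d_i$ up. Since $\sum_i\delta_i\le1$,
this rounding increases each value $\val(X)$ by an amount in $[0,1]$.

\section{Multi-Representative Selection: The Upper Bound}
\label{sec:alg}

We extend the approach of \cite[Section~3]{GHW26}, as suggested in the conclusions
of that paper. We may restrict $\pi$ in \eqref{mip} to $[0,\max_id_i]$. For
$X\subseteq T_j$ with $k:=p_j-\lvert X\rvert\ge0$, define
\[
g_{j,X}(\pi):=\sum_{i\in X}C_i+\min\Big\{\sum_{i\in T_j\setminus X}
\big(\lc_iy_i+(d_iy_i-\pi)^+\big):y\in[0,1]^{T_j\setminus X},\ \sum_iy_i=k\Big\}.
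\]
The optimal value of (2MRS-C) is the minimum of
$f(\pi):=\Gamma\pi+\sum_jg_j(\pi)$, where $g_j:=\min_Xg_{j,X}$. Let
$n_j:=\lvert T_j\rvert$.

\begin{lemma}\label{lem:envelope}
For fixed $p\ge2$, the function $g_j$ is continuous and piecewise linear. Its
pieces, each with a set $X$ attaining it, can be listed with
$\bigO(n_j^p\log n)$ operations.
\end{lemma}

\begin{proof}
There are $\bigO(n_j^p)$ sets $X$ with $k=0$, and their functions are constant.
There are $\bigO(n_j^{p-1})$ sets with $k=1$. By \cite[Lemma~3 and the proof of
Theorem~5]{GHW26}, each of their functions is continuous and has $\bigO(n_j)$
linear pieces, which can be found with $\bigO(n_j\log n)$ operations.

There are $\bigO(n_j^{p-2})$ sets with $k\ge2$. Put $\pi_i:=\min\{1,\pi/d_i\}$,
or $\pi_i:=1$ if $d_i=0$. Item $i$ offers the amount $\pi_i$ at unit cost $\lc_i$
and the amount $1-\pi_i$ at unit cost $\uc_i$. By duality for this continuous
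knapsack problem, the minimum in the definition of $g_{j,X}$ equals
\[
\max_\alpha\Big(k\alpha-\sum_{i\in T_j\setminus X}
\big(\pi_i(\alpha-\lc_i)^++(1-\pi_i)(\alpha-\uc_i)^+\big)\Big).
\]
The last unit cost used by the greedy algorithm is a maximizer. Hence it suffices
to let $\alpha$ range over those values $\lc_i,\uc_i$ that do not exceed the
$k$-th smallest $\uc_i$ in $T_j\setminus X$. Between consecutive values $d_i$, we
thus have a maximum of at most $2n_j$ affine functions of $\pi$. Each of them is
updated in constant time when $\pi$ passes some $d_i$. So $g_{j,X}$ has
$\bigO(n_j^2)$ pieces, which are found with $\bigO(n_j^2\log n)$ operations.

Altogether, $g_j$ is the lower envelope of $\bigO(n_j^p)$ line segments. The
lower envelope of $N$ segments can be computed with $\bigO(N\log N)$ operations
\cite{Her89}.
\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $p\ge2$, the problem (2MRS-C) can be solved with
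$\bigO(n^p\log n)$ arithmetic operations.
\end{theorem}

\begin{proof}
Order the buckets so that $n_1\le\dots\le n_m$. Add the functions $g_j$ in this
order by merging their sorted lists of breakpoints. By Lemma~\ref{lem:envelope},
step $j$ takes $\bigO(\sum_{j'\le j}n_{j'}^p\log n)=\bigO(n_j^{p-1}n\log n)$
operations. As $p\ge2$, the total is $\bigO(n^p\log n)$. A scan over the pieces
of $f$ finds a minimizer, and the sets stored with the corresponding pieces of
the $g_j$ form an optimal first-stage solution.
\end{proof}

\begin{remark}\label{rem:bits}
Sums of the numbers $1/d_i$ may have many bits. Suppose, however, that $\Gamma$
and all costs are polynomially bounded integers and that an additive error of $1$
is allowed. Then $n^p\log^{\bigO(1)}n$ bit operations suffice. Let $D$ be a large
constant power of $n$, and replace each $d_i>0$ by $D/\lceil D/d_i\rceil$. This
changes $\val$ by at most $n\max_id_i^2/D$. Now all $1/d_i$ are multiples of
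$1/D$, and fewer than $k$ of the terms $(\alpha-\uc_i)^+$ above are nonzero.
Hence all segments and all breakpoints of the $g_j$ have $\bigO(\log n)$ bits.
Before adding the $g_j$, round the coefficients of their pieces to multiples of
$1/D$. This changes $f$ by at most $n(1+\max_id_i)/D$. The lower bound in the next
section applies to this same task.
\end{remark}

\section{Multi-Representative Selection: The Lower Bound}
\label{sec:lower}

Throughout this section, $p\ge2$ is fixed.

\begin{theorem}\label{thm:seth}
Let $0<\varepsilon<1$. Suppose that, for (2MRS-C) with $\Gamma=1$, all
$p_j\le p$, and polynomially bounded integer costs, a first-stage solution within
an additive error of $1$ can be found in time $\bigO(n^{p-\varepsilon})$. Then
satisfiability of CNF formulas with $N$ variables and $m$ clauses can be decided
in time $2^{(1-\varepsilon/p)N}(Nm)^{\bigO(1)}$, and SETH fails.
\end{theorem}

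The reduction passes through the following \emph{common sum problem}. An instance
has $m\ge2$ rows. Row $j$ consists of nonempty lists $A_{j,1},\dots,A_{j,p-1}$ of
integers and of integers $t_{j,1},\dots,t_{j,L}$. A \emph{choice} consists of one
entry from every list and one index $l\in[L]$, which is shared by all rows. The
sum of row $j$ is $t_{j,l}$ plus the $p-1$ entries chosen in this row. The choice
is \emph{consistent} if all rows have the same sum. Let $n_0$ be the number of
given integers, and let $K$ be $n_0$ plus the sum of their absolute values.

\begin{lemma}\label{lem:embed}
Given a common sum instance and an integer $\eta\ge3$, one can compute with
$\bigO(n_0)$ arithmetic operations an integer $V$ and an instance of (2MRS-C) with
the following properties. It has $\Gamma=1$, $m+1$ buckets with $p_j\le p$,
$\Theta(n_0)$ items, and integer costs of size $(K\eta)^{\bigO(1)}$. Every list
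entry and every index $l\in[L]$ is represented by an item, and:
\begin{enumerate}[label=(\alph*)]
\item If $X$ is the set of items representing a consistent choice, then
$V\le\val(X)\le V+2$.
\item Every other first-stage solution has $\val(X)\ge V+\eta$.
\end{enumerate}
\end{lemma}

The idea is as follows. Each row becomes a bucket, and its sum determines how
much budget is needed to raise the level of this bucket by one unit. If two sums
differ, the adversary gains by moving budget to the bucket where it is more
effective. If all sums agree, the prices cancel the effect of the common sum up
to a small quadratic term. One further bucket selects $l$. It does so by
releasing just enough budget to move all other levels into an interval where the
numbers $t_{j,l}$ apply.

\paragraph{Prices.}
Let $I_j$ contain one item for each list entry of row $j$. A bucket cannot tell
its lists apart, so we mark them by the numbers
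$\gamma(r):=(p-1)p^r-\sum_{r'=1}^{p-1}p^{r'}$. Suppose that we take $p-1$ items,
of which $e_r$ come from list $r$. Their marks add up to
$(p-1)\sum_r(e_r-1)p^r$. This number has absolute value below $p^{p+1}$. By
uniqueness of base-$p$ expansions, it vanishes if and only if all $e_r=1$.

The price $a_i$ of an item from $A_{j,r}$ is its entry plus $(2K+1)\gamma(r)$ if
$j=1$, and its entry plus $(2K+1)p^{p+1}\gamma(r)$ if $j\ge2$. For $l\in[L]$ and
sets $X_j\subseteq I_j$ of size $p-1$, put
\[
s_j:=t_{j,l}+a(X_j).
\]
Without marks, these numbers have absolute value at most $K$. So $s_1=s_j$ for
$j\ge2$ forces the mark sum of $X_1$ to be $p^{p+1}$ times that of $X_j$, and
then both vanish. Therefore,
\begin{equation}\label{eq:consistent}
s_1=\dots=s_m\quad\Longleftrightarrow\quad
(l,X_1,\dots,X_m)\text{ represents a consistent choice.}
\end{equation}

\paragraph{The instance.}
Define
\[
R:=10+p+K+\sum_{j=1}^m\sum_{i\in I_j}\lvert a_i\rvert,\qquad
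\Delta:=8\eta R^3,\qquad \sigma:=R^8\Delta,\qquad \sigma_l:=\sigma+l\Delta .
\]
Then $p$, $m$, $L$, $n_0$, and all $\lvert s_j\rvert$ are smaller than $R$. With
$t_{j,0}:=0$, let
\[
w_{j,l}:=\Delta+t_{j,l}-t_{j,l-1},\qquad
E_l:=\sum_{j=1}^m\sum_{l'=1}^lw_{j,l'}\Big(\sigma_{l'}-\frac\Delta2\Big),\qquad
v_l:=\frac{m\sigma_l^2-m\sigma^2-E_l}{\sigma}.
\]
We use buckets $T_1,\dots,T_m$ with $p_j=p$ and a bucket $T_0$ with $p_0=2$.
Table~\ref{tab:items} lists their items, and $I$ is the set of items that have a
price. Finally, set
\[
G:=m\sigma^2+\sigma\sum_{l=1}^Lv_l,\qquad M:=2(m+2)\sigma,\qquad
V_0:=QM+(m+1)\sigma,
\]
where $Q=m(p-1)+1$ as in Section~\ref{sec:reform}.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Bucket & Item & $\lc$ & Weight & Price\\
\midrule
$T_j$, $j\in[m]$ & $i\in I_j$ & $0$ & $R-a_i$ & $a_i$\\
 & step item $l\in[L]$ & $\sigma_l-\Delta/2$ & $w_{j,l}$ & --\\
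 & anchor & $0$ & $\sigma+(p-1)R-\sum_{i\in I_j}(R-a_i)$ & --\\
\midrule
$T_0$ & index item $l\in[L]$ & $0$ & $v_l$ & $\sum_jt_{j,l}-ml\Delta$\\
 & anchor & $\sigma$ & $\infty$ & --\\
\bottomrule
\end{tabular}
\caption{The items used for Lemma~\ref{lem:embed}, before scaling.}
\label{tab:items}
\end{table}

\begin{lemma}\label{lem:valid}
All weights are at least $1$, and the assumptions of Lemma~\ref{lem:levels} hold.
In particular, every first-stage solution that is not regular has
$\val(X)\ge V_0+\sigma$.
\end{lemma}

\begin{proof}
We have $1\le R-a_i\le2R$ for $i\in I_j$, and $1\le w_{j,l}\le2\Delta$. Each
anchor has weight at least $\sigma-2R^2\ge1$. Since $R\le\Delta/10$ and
$l\Delta\le\sigma/10$,
\[
0\le E_l\le m(l\Delta+R)\sigma_l\le1.21\,ml\Delta\sigma
\quad\text{and}\quad
2l\Delta\sigma\le\sigma_l^2-\sigma^2\le3l\Delta\sigma .
\]
Hence $1\le v_l\le3ml\Delta$, and $\sum_lv_l\le3R^3\Delta$. It follows that
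$W\le2R^2+2R^2\Delta+3R^3\Delta\le4R^3\Delta$. From $Q+1\le R^2$ and
$M\le3R\sigma$, we get $ZW\le12R^6\Delta\sigma\le\sigma^2\le G$. The absolute
values of all prices add up to at most $R+R^3\Delta\le M/2$. Finally,
$QM+M/2=V_0+\sigma$.
\end{proof}

A regular solution consists of one index item $l$ and of sets $X_j\subseteq I_j$
of size $p-1$. It therefore defines numbers $s_1,\dots,s_m$.

\begin{lemma}\label{lem:gap}
Let $X$ be regular. If $s_1=\dots=s_m$, then $0\le\val(X)-V_0\le R^3/\sigma$.
Otherwise, $\val(X)-V_0\ge\eta R^3/\sigma$.
\end{lemma}

\begin{proof}
Write $\tau:=\sigma_l$, $s:=\frac1m\sum_js_j$, and $v':=\sum_{l'\ne l}v_{l'}$.
The prices of the items in $X$ add up to $ms-ml\Delta$. By
Lemma~\ref{lem:levels},
\begin{equation}\label{eq:value}
\val(X)-V_0=m(s-\tau)+\max\Big(\alpha_0-\sigma+\sum_{j=1}^m\alpha_j\Big),
\end{equation}
where the maximum is over all levels $\alpha\ge0$ with
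$\sum_{j=0}^mB_j(\alpha_j)\le G$. We first describe these feasible levels.

The anchor of $T_0$ forces $\alpha_0\le\sigma$, and then
$B_0(\alpha_0)=v'\alpha_0$. For $j\in[m]$, the items of $T_j\setminus X$ with
$\lc_i=0$ have total weight $\sigma+a(X_j)$. Together with the step items
$1,\dots,l$, they have weight $\tau+s_j$. Keeping only these items and dropping
the positive parts gives
\[
\sum_{j=1}^mB_j(\alpha_j)\ge\sum_{j=1}^m(\tau+s_j)\alpha_j-E_l .
\]
Equality holds if $\lvert\alpha_j-\tau\rvert\le\Delta/2$ for all $j\in[m]$. The
definition of $v_l$ yields $G=\sigma v'+m\tau^2-E_l$. Thus feasible levels satisfy
\begin{equation}\label{eq:budget}
\alpha_0\le\sigma\qquad\text{and}\qquad
\sum_{j=1}^m(\tau+s_j)\alpha_j\le m\tau^2+v'(\sigma-\alpha_0).
\end{equation}
Conversely, levels satisfying \eqref{eq:budget} are feasible if
$\lvert\alpha_j-\tau\rvert\le\Delta/2$ for all $j\in[m]$.

Take $\alpha_0=\sigma$ and $\alpha_j=\tau-s$ for $j\in[m]$. The sum in
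\eqref{eq:budget} is then $m(\tau^2-s^2)$, so these levels are feasible. In
\eqref{eq:value}, they show that $\val(X)-V_0\ge0$.

Suppose that $s_j<s_k$ for some $j,k$. Starting from these levels, raise
$\alpha_j$ by $\Delta/4$ and lower $\alpha_k$ by
$(\Delta/4)(\tau+s_j)/(\tau+s_k)$. The sum in \eqref{eq:budget} is unchanged, and
both levels stay within $R+\Delta/4\le\Delta/2$ of $\tau$. As $s_j$ and $s_k$ are
integers,
\[
\val(X)-V_0\ge\frac\Delta4\cdot\frac{s_k-s_j}{\tau+s_k}\ge\frac{\Delta}{8\sigma}
=\frac{\eta R^3}{\sigma}.
\]

Finally, suppose that all $s_j$ equal $s$. We have $v'\le3R^3\Delta\le\tau+s$.
Dividing \eqref{eq:budget} by $\tau+s$ therefore gives
$\alpha_0-\sigma+\sum_{j=1}^m\alpha_j\le m\tau^2/(\tau+s)$ for all feasible
levels. Hence
\[
\val(X)-V_0\le m(s-\tau)+\frac{m\tau^2}{\tau+s}=\frac{ms^2}{\tau+s}
\le\frac{R^3}{\sigma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
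Multiply all costs by the integer $\sigma/R^3$, round each $d_i$ up, and set
$V:=V_0\sigma/R^3$. Claims (a) and (b) follow from \eqref{eq:consistent} and
Lemmas~\ref{lem:valid} and~\ref{lem:gap}, because the rounding adds an amount in
$[0,1]$. All weights are at least $1$, so all costs are integers of size
$(R\eta)^{\bigO(1)}$, and $R=\bigO(K^2)$. The numbers $E_l$ are prefix sums, so
$\bigO(n_0)$ operations on numbers with $\bigO(\log(K\eta))$ bits suffice.
\end{proof}

It remains to express Boolean constraints by common sums. Let $z_1,\dots,z_N$ be
Boolean variables, where $p$ divides $N$. For each $j\in[m]$, let $D_j$ be a set
of literals, and let $\Lambda_j\subseteq\{0,\dots,\lvert D_j\rvert\}$ be a
nonempty set of permitted counts. We require $m\ge2$, $D_1=\emptyset$, and
$\Lambda_1=\{0\}$. For a full or partial assignment $u$, let $\cnt_j(u)$ be the
number of literals in $D_j$ that $u$ makes true. Let $\bin(u)$ be the sum of
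$2^{h-1}$ over all $h$ for which $u$ sets $z_h=1$.

Split the variables into $p$ blocks of equal size, and put
$e_j(u):=\bin(u)+2^N\cnt_j(u)$. Row $j$ is defined as follows:
\begin{itemize}
\item $A_{j,1}$ has an entry $e_j(u)-2^N\lambda$ for each assignment $u$ of block
$1$ and each $\lambda\in\Lambda_j$.
\item For $2\le r\le p-1$, the list $A_{j,r}$ has an entry $e_j(u)$ for each
assignment $u$ of block $r$.
\item The indices $l$ are the $L=2^{N/p}$ assignments of block $p$, and
$t_{j,l}:=e_j(l)$.
\end{itemize}

\begin{lemma}\label{lem:count}
The consistent choices correspond bijectively to the $z\in\{0,1\}^N$ with
$\cnt_j(z)\in\Lambda_j$ for all $j$. The choice belonging to $z$ uses an entry of
$A_{j,1}$ with $\lambda=\cnt_j(z)$. Moreover,
$m2^{N/p}\le n_0=\bigO(mN2^{N/p})$ and $K=n_0^{\bigO(1)}$.
\end{lemma}

\begin{proof}
A choice defines, for each row $j$, a full assignment $z^j$ and a count
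$\lambda_j\in\Lambda_j$. The sum of this row is
$\bin(z^j)+2^N(\cnt_j(z^j)-\lambda_j)$. These sums agree modulo $2^N$ if and only
if all $z^j$ are the same assignment $z$. Row $1$ then has sum $\bin(z)$, so the
sums are equal if and only if, in addition, $\lambda_j=\cnt_j(z)$ for all $j$.
The bounds follow by counting, since all integers have absolute value
$\bigO(N2^N)$.
\end{proof}

\begin{example}
Let $p=N=m=2$, and let row $2$ describe the clause $z_1\vee z_2$ with
$\Lambda_2=\{1,2\}$. Row $1$ has the list $(0,1)$ and $t_1=(0,2)$. Row $2$ has the
list $(-4,-8,1,-3)$ and $t_2=(0,6)$. For the first index, the only common sum is
$1$. For the second index, the common sums are $2$ and $3$. These are the binary
encodings of the three satisfying assignments.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
We may assume that the formula has at least one clause, that no clause is empty,
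and that $p$ divides $N$. Besides row $1$, use one row for each clause $D_j$,
with $\Lambda_j=\{1,\dots,\lvert D_j\rvert\}$. By Lemma~\ref{lem:count}, the
consistent choices correspond to the satisfying assignments. Apply
Lemma~\ref{lem:embed} with $\eta=4$. In time $n\log^{\bigO(1)}n$, this gives an
instance with $n=\bigO(mN2^{N/p})$ items and polynomially bounded integer costs.

If the formula is satisfiable, the assumed algorithm returns a solution of value
at most $V+3$. This solution must represent a satisfying assignment. So we decide
satisfiability by checking whether the output represents such an assignment. The
total time is $\bigO(n^{p-\varepsilon})\le2^{(1-\varepsilon/p)N}(Nm)^{\bigO(1)}$.
\end{proof}

\section{Multi-Representative Selection: Linear Formulations}
\label{sec:xc}

In view of Theorem~\ref{thm:alg}, one may hope to replace \eqref{mip} by a small
linear program. For a given instance, consider the polyhedron
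\[
P:=\operatorname{conv}\{(x,\xi):x\text{ is a first-stage solution},\
\xi\ge\val(x)\}.
\]
An \emph{extended formulation} of $P$ is a system of linear equations and
inequalities whose solution set is mapped onto $P$ by a linear map. Its
\emph{size} is the number of inequalities. Sending a solution of \eqref{mip} to
$x$ and its objective value maps the convex hull of \eqref{mip} onto $P$. Lower
bounds for $P$ thus hold for this convex hull as well.

\begin{theorem}\label{thm:xc}
For every fixed $p\ge2$, there are instances of (2MRS-C) with arbitrarily large
$n$, with $\Gamma=1$, all $p_j\le p$, and polynomially bounded integer costs, for
which every extended formulation of $P$ has size at least $n^{p-o(1)}$.
\end{theorem}

We use the easy direction of Yannakakis' theorem \cite{Yan91}. Suppose that $P$
has an extended formulation of size $k$. By Farkas' lemma, the slack of any valid
inequality is a nonnegative combination of the $k$ slacks of the formulation and
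the constant $1$. Hence every matrix of slacks of valid inequalities at points of
$P$ is a sum of at most $k+1$ nonnegative matrices of rank one.

Let $N$ be a large multiple of $p$, and let $q$ be a prime with
$\sqrt N\le q\le2\sqrt N$. With $\dist$ denoting the Hamming distance on
$\{0,1\}^N$, define
\[
\varphi(b,z):=\prod_{t=1}^{\lfloor N/q\rfloor}\big(\dist(b,z)-tq\big)^2 .
\]
A product of this kind, with inner products in place of distances, separates rank
from nonnegative rank in \cite[Section~3]{KSZ22}. We need a bound that tolerates
the error in Lemma~\ref{lem:embed}(a). We prove it by a polynomial argument in the
style of the Frankl--Wilson theorem \cite{FW81}.

\begin{lemma}\label{lem:rank}
Let $S$ be a matrix with $0\le S(b,z)-\varphi(b,z)\le2^{-N-1}$ for all
$b,z\in\{0,1\}^N$. If $S=S_1+\dots+S_k$ with nonnegative matrices $S_h$ of rank
one, then $k\ge2^N/(N+1)^{2\sqrt N}$.
\end{lemma}

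\begin{proof}
We may assume $k\le2^N$. Since $S(z,z)\ge1$, we can color each $z$ with an index
$h$ such that $S_h(z,z)\ge2^{-N}$. If $b\ne z$ both have color $h$, then
\[
S(b,z)S(z,b)\ge S_h(b,z)S_h(z,b)=S_h(b,b)S_h(z,z)\ge2^{-2N}.
\]
As $\varphi$ is symmetric, this rules out $\varphi(b,z)=0$. So $q$ does not divide
$\dist(b,z)$.

For each $b$ in a fixed color class, consider the function
$z\mapsto1-\dist(b,z)^{q-1}$ with values in $\mathbb F_q$. It is $1$ at $b$ and
$0$ on the rest of the class, so these functions are linearly independent. As
$\dist(b,z)$ is affine in $z$, they lie in the span of the multilinear monomials
of degree less than $q$. Each class therefore has at most
$(N+1)^{q-1}\le(N+1)^{2\sqrt N}$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xc}]
Let $D_1=\emptyset,D_2,\dots,D_m$ be all sets of at most $2\sqrt N$ positive
literals, and let $\Lambda_j:=\{0,\dots,\lvert D_j\rvert\}$. Apply
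Lemmas~\ref{lem:count} and~\ref{lem:embed} with $\eta:=2^{2N+2}$. Since
$m=2^{o(N)}$, the instance has $n=2^{N/p+o(N)}$ items and polynomially bounded
costs. Every $z\in\{0,1\}^N$ gives a consistent choice, and we denote the
corresponding first-stage solution by $x^z$.

Let $\mu_j(x)$ be the sum of $x_i$ over the items that represent entries of
$A_{j,1}$ with $\lambda=\lvert D_j\rvert$. Then $0\le\mu_j(x)\le p$ for every
first-stage solution, and $\mu_j(x^z)$ is the product of the variables in $D_j$,
evaluated at $z$.

For fixed $b$, the function $\varphi(b,\cdot)$ is a product of at most $2\sqrt N$
affine functions. In each of them, the absolute values of the coefficients add up
to at most $2N$. Expanding the product and using $z_h^2=z_h$, we obtain numbers
$\beta_{b,j}$ with
\[
\varphi(b,z)=\sum_{j=1}^m\beta_{b,j}\,\mu_j(x^z)\quad\text{for all }z,\qquad
\sum_{j=1}^m\lvert\beta_{b,j}\rvert\le(2N)^{2\sqrt N}\le2^N/p .
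\]
The last step holds for large $N$. We claim that
\begin{equation}\label{eq:valid}
2^{-N-2}(\xi-V)+\sum_{j=1}^m\beta_{b,j}\,\mu_j(x)\ge0
\end{equation}
is valid for $P$. It suffices to check this for first-stage solutions $x$ and
$\xi=\val(x)$. If $x=x^z$, both summands are nonnegative. For any other $x$, the
first summand is at least $2^{-N-2}\eta=2^N$, and the second is at least $-2^N$.

By Lemma~\ref{lem:embed}(a), the slack of \eqref{eq:valid} at $(x^z,\val(x^z))$
lies between $\varphi(b,z)$ and $\varphi(b,z)+2^{-N-1}$. By Lemma~\ref{lem:rank},
every extended formulation has size at least
$2^N/(N+1)^{2\sqrt N}-1=n^{p-o(1)}$.
\end{proof}

\section{Selection with a Bounded Number of Chosen Items}
\label{sec:single}

The instances above have many buckets. With a single bucket, we can avoid
computing the whole function $f$ and meet in the middle instead. Sort the items so
that $\lc_1\le\dots\le\lc_n$. Put $\omega_i:=1/d_i$ if $d_i>0$, and $\omega_i:=0$
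otherwise. For a solution of \eqref{mip}, write $X:=\{i:x_i=1\}$,
$Y:=\{i:y_i=1\}$, and $S:=X\cup Y$. Let $r(\theta,l)$ be the number of items $i$
for which $(\lc_i,i)$ is lexicographically smaller than $(\theta,l)$.

\begin{lemma}\label{lem:types}
For $m=1$, problem \eqref{mip} has an optimal solution in which either $y$ is
integral, or $\lvert S\rvert\le p-1$, $\pi>0$, and one of the following holds.
\begin{enumerate}[label=(\arabic*)]
\item For some $r\in[n]$, each item $i\notin S$ has $y_i=\pi\omega_i$ if $i\le r$
and $y_i=0$ if $i>r$.
\item There are $h\in Y$, $l\notin S$, and $\theta\in\{\lc_l,\uc_l\}$ such that
$\pi=d_h$, and the rule in (1) holds with $r=r(\theta,l)$ for all
$i\notin S\cup\{l\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an optimal $x$. Among the optimal solutions of the remaining linear program,
take a vertex that minimizes $\sum_ii\,y_i$. Assume that $y$ is not integral. Then
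$\lvert S\rvert\le p-1$, and at least two $y_i$ are fractional. Call a fractional
item \emph{tight} if $y_i=\pi\omega_i$, and \emph{loose} otherwise. In all
perturbations below, we keep $\rho_i=(d_iy_i-\pi)^+$.

Between two loose items, we could shift a small amount in either direction, with
$\rho$ changing affinely. This is impossible at a vertex. So at most one item is
loose, some item is tight, and $\pi>0$.

If no item is loose, let $r$ be the last tight item. Suppose that $y_i=0$ for some
$i<r$ with $i\notin S$. Shifting a small amount from $r$ to $i$ would not increase
the cost, and it would decrease $\sum_ii\,y_i$. Hence (1) holds.

Now let $l$ be loose. Suppose that $\pi\ne d_h$ for all $h\in Y$. Then we can
change $\pi$ slightly in either direction, keep the tight items tight, and
compensate in $y_l$. Again $\rho$ changes affinely, which is a contradiction. So
$\pi=d_h$ for some $h\in Y$. Let $\theta\in\{\lc_l,\uc_l\}$ be the marginal cost
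of $y_l$, and let $i\notin S\cup\{l\}$. If $y_i=0$, a shift from $l$ to $i$
changes the cost and $\sum_ii\,y_i$ at the rates $(\lc_i-\theta,i-l)$. This pair
must be lexicographically positive, so $i>r(\theta,l)$. If $i$ is tight, the
reverse shift shows $i\le r(\theta,l)$. Hence (2) holds.
\end{proof}

\begin{theorem}\label{thm:single}
For every fixed $p\ge3$, the problem (2S-C) can be solved exactly by a randomized
algorithm with an expected number of $n^{\lceil p/2\rceil}\log^{\bigO(1)}n$
arithmetic operations.
\end{theorem}

\begin{proof}
For integral $y$, it suffices to try $\pi\in\{0,d_1,\dots,d_n\}$ and to select the
$p$ smallest values $\min\{C_i,\lc_i+(d_i-\pi)^+\}$. This takes $\bigO(n^2)$
operations. We now treat types (1) and (2) of Lemma~\ref{lem:types}.

\emph{Splitting a solution.} Let $H_r$ consist of the $\min\{r,p+1\}$ items of
$[r]$ with the largest $\omega_i$. We describe a solution by a left part $\pa$ and
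a right part $\pb$. For type (1), $\pa$ specifies $r$, the set $S\cap H_r$, and at
most $\lceil p/2\rceil-1$ further items of $S$. For type (2), it specifies $l$,
$\theta$, $h$, the set $S\cap H_r$ for $r=r(\theta,l)$, and at most
$\lceil p/2\rceil-2$ further items of $S$. The part $\pb$ lists the rest of $S$,
and we can arrange that it has at most $\lfloor p/2\rfloor$ items. Each item of
$S$ is labeled as a member of $X$ or $Y$. There are $\bigO(n^{\lceil p/2\rceil})$
parts on each side. We fix the type and the number of items on each side, which
gives $\bigO(1)$ cases and determines $k:=p-\lvert S\rvert\ge1$.

Let $F(\pa,\pb)$ be the cost of the solution described by the two parts. We set
$F(\pa,\pb):=\infty$ if $\pb$ contains an item of $\pa$ or of $H_r$, or if the
solution is infeasible. Here the items of $\pa$ are its items of $S$ and, for type
(2), the item $l$. We have to minimize $F$.

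\emph{The form of $F$.} Let $\Omega_\pa$ and $\Psi_\pa$ be the sums of $\omega_i$
and of $\lc_i\omega_i$ over all $i\in[r]$ that are not items of $\pa$. Let
$\Omega_\pb$ and $\Psi_\pb$ be the same sums over the items of $\pb$ in $[r]$.
Charge an item of $X$ the amount $C_i$, and charge an item of $Y$ the amount
$\uc_i$ if $d_i>\pi$ and $\lc_i$ otherwise. Let $\Phi_\pa$ and $\Phi_\pb$ be the
total charges of the two parts, and let $\kappa:=\lvert\{i\in Y:d_i>\pi\}\rvert$.
With prefix sums, all these numbers are available in constant time. For type (1),
we need $\Omega_\pa>\Omega_\pb$ and have
\[
\pi=\frac{k}{\Omega_\pa-\Omega_\pb},\qquad
F=\Phi_\pa+\Phi_\pb+\pi(\Gamma-\kappa+\Psi_\pa-\Psi_\pb).
\]
For type (2), we have $\pi=d_h$ and need
$y_l=k-\pi(\Omega_\pa-\Omega_\pb)\in[0,1]$. The formula for $F$ then has the
additional terms $\lc_ly_l+(d_ly_l-\pi)^+$. The only other feasibility condition
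is that the values $y_i=\pi\omega_i$ are at most $1$. By the choice of $H_r$, it
suffices to check this for the members of $H_r$ that are not items of $\pa$.

All these case distinctions are decided by $\bigO(1)$ comparisons, each between a
number that depends only on $\pa$ and a number that depends only on $\pb$. Indeed,
comparisons of indices decide disjointness and which items of $\pb$ lie in $[r]$.
Once their outcome is fixed, $\Omega_\pb$ depends only on $\pb$. For type (1),
comparing $\pi$ with some $d_i>0$ amounts to comparing $\Omega_\pa-\Omega_\pb$
with $k/d_i$, and $k/d_i$ is moved to the side that specifies $i$. For type (2),
$\pi$ depends only on $\pa$, and the tests on $y_l$ are bounds on $\Omega_\pb$.

Fix an outcome of all comparisons for which $F$ is finite, and let $V$ be a
number. For type (1), the inequality $F<V$ is equivalent to
\[
(\Phi_\pa-V+\Phi_\pb)(\Omega_\pa-\Omega_\pb)
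+k(\Gamma-\kappa+\Psi_\pa-\Psi_\pb)<0 .
\]
This is a linear inequality for the point
$(\Phi_\pb,\Omega_\pb,\Phi_\pb\Omega_\pb+k\Psi_\pb)\in\R^3$, with coefficients
determined by $\pa$ and $V$. For type (2), the same holds with the point
$(\Phi_\pb,\Omega_\pb,\Psi_\pb)$.

\emph{Searching.} For each outcome, store the right parts in a range tree of
constant dimension \cite[Chapter~5]{BCKO08}. Given $\pa$, it returns the right
parts with this outcome as a union of $\log^{\bigO(1)}n$ stored sets. Each right
part lies in $\log^{\bigO(1)}n$ stored sets. A set of $s$ points in $\R^3$ can be
preprocessed in time $\bigO(s\log s)$ so that a linear function is minimized over
it in time $\bigO(\log s)$ \cite{DK90}. After doing this for all stored sets, we
can test whether $\min_\pb F(\pa,\pb)<V$ in polylogarithmic time.

We pass from testing to optimization by a standard use of random order; see
\cite{Cha99}. Process the left parts in random order, and let $V$ be the best
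value found so far. Whenever the test succeeds, update $V$ by scanning all right
parts. The $i$-th left part causes a scan with probability at most $1/i$, so the
expected number of scans is $\bigO(\log n)$.
\end{proof}

In the problem $p$-SUM, we are given $p$ lists of $N$ integers and ask whether one
entry can be taken from each list so that the sum is zero.

\begin{theorem}\label{thm:sum}
For $p\ge2$, the problem $p$-SUM reduces to (2S-C) with the same $p$, with
$\Gamma=1$, and with at most $pN$ items. The costs are integers bounded by a
polynomial in $p^p$, $N$, and the largest absolute value of an entry. The
reduction takes polynomial time, and $\bigO(N\log N)$ operations for fixed $p$.
\end{theorem}

\begin{proof}
Let $K$ be the sum of the absolute values of all entries. Let $I$ contain one item
for each entry of the lists $r=1,\dots,p-1$. Its price $a_i$ is the entry plus
$(2K+1)\gamma(r)$, with $\gamma$ as in Section~\ref{sec:lower}. Let
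$t_1>\dots>t_L$ be the negatives of the distinct entries of list $p$. As before,
we have a yes-instance if and only if $a(X)\in\{t_1,\dots,t_L\}$ for some
$X\subseteq I$ of size $p-1$. Set
\[
R:=10+pN+K+\sum_{i\in I}\lvert a_i\rvert,\qquad \sigma:=50R^3,\qquad
M:=4\sigma,\qquad G:=(\sigma-t_1)^2 .
\]
The bucket consists of the following items:
\begin{itemize}
\item the items $i\in I$, with $\lc_i=0$ and weight $R-a_i$;
\item for $l\in[L-1]$, an item with $\lc=\sigma-(t_l+t_{l+1})/2$ and weight
$2(t_l-t_{l+1})$;
\item an anchor with $\lc=0$ and weight
$\sigma-2t_1+(p-1)R-\sum_{i\in I}(R-a_i)$.
\end{itemize}
All weights are at least $1$. We have $W\le3R^2$ and $Z\le4R\sigma$, so
$ZW\le\sigma^2/4\le G$, and Lemma~\ref{lem:levels} applies. Solutions that are not
regular have value at least $QM+2\sigma$.

Let $X$ be regular and $s:=a(X)$. The remaining items with $\lc_i=0$ have total
weight $\sigma-2t_1+s$. The items of the second kind have increasing costs $\lc$,
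and weight times cost equals $(\sigma-t_{l+1})^2-(\sigma-t_l)^2$ for the $l$-th of
them. Summing over prefixes gives, for $\alpha\ge0$,
\[
B_1(\alpha)=\max_{l\in[L]}\big((\sigma-2t_l+s)\alpha-(\sigma-t_l)^2+G\big),
\qquad\text{so}\qquad B_1(\sigma-s)=G-\min_{l\in[L]}(s-t_l)^2 .
\]
All slopes of $B_1$ lie strictly between $0$ and $2\sigma$. If $s$ is one of the
$t_l$, the largest feasible level is therefore $\sigma-s$, and
$\val(X)=QM+\sigma$. Otherwise, the level $\sigma-s+1/(2\sigma)$ is feasible, and
$\val(X)\ge QM+\sigma+1/(2\sigma)$. Multiply all costs by $4\sigma$, round each
$d_i$ up, and let $V:=4\sigma(QM+\sigma)$. The optimal value is then at most $V+1$
for yes-instances and at least $V+2$ for no-instances.
\end{proof}

\begin{remark}
The problem $p$-SUM is W[1]-hard with parameter $p$ \cite{DF95}. Under ETH, it has
no $N^{o(p)}$ algorithm, even for numbers with $\bigO(p\log N)$ bits \cite{PW10}.
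By Theorem~\ref{thm:sum}, (2S-C) with $\Gamma=1$ is thus W[1]-hard in $p$ and has
no $n^{o(p)}$ algorithm under ETH. The exponent in Theorem~\ref{thm:single} equals
that of the classical algorithm for $p$-SUM (see \cite{AL13}), and any improvement
would carry over to $p$-SUM. We do not claim that it is optimal. Indeed, the
hypothesis that $3$-SUM needs essentially quadratic time is reported to have been
refuted \cite[footnote~1]{Cai26}. None of our results assumes it.
\end{remark}

\section{Conclusions}
\label{sec:concl}

The algorithm of \cite{GHW26} for representative selection extends to every fixed
number $p$ of items per bucket, at the price of a factor $n$ for each additional
item. Under SETH, the resulting exponent $p$ cannot be lowered, even for
$\Gamma=1$ and polynomially bounded costs. For linear descriptions of the convex
hull, an exponent of at least $p$ is necessary without any hypothesis.

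Two gaps remain. We have not shown that extended formulations of size
$n^{p+o(1)}$ exist. Moreover, the exact exponent for a constant number of buckets
is open. One bucket can be handled with exponent $\lceil p/2\rceil$ for $p\ge3$,
whereas Lemma~\ref{lem:embed} with $m=2$ and $t_{2,l}=0$ shows that three buckets
already encode $(2p-1)$-SUM.

\end{document}
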